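# Underlying Rank Two Is NP-Hard to Distinguish from Full Column Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The underlying rank of a matrix is the least rank of a matrix whose entries lie in the same order. Lienkaemper proved that it is hard to decide whether the underlying rank is two. We show that the problem stays NP-hard when the only alternative is full column rank. For every $n\ge3$, given the complete order of the entries of a matrix with $n$ columns, arbitrarily many rows and no ties, it is NP-hard to distinguish underlying rank at most two from underlying rank $n$. Neither bound can be improved unless P = NP, and under the same assumption the best polynomial-time approximation ratio for such matrices is exactly $n/2$. For square $m\times m$ matrices we obtain a gap of two versus $m^c$, for an absolute constant $c>0$.

## 1 Introduction

A recording method such as calcium imaging reports neural activity through an unknown increasing function. The singular values of the data matrix are then unreliable, but the order of its entries survives. How much can an efficient algorithm learn about dimension from this order?

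**Definition 1.1.** An $m\times n$ *order matrix* is a matrix whose entries are $1,\dots,mn$ in some arrangement. Its *underlying rank* $\operatorname{urank}(A)$ is the least rank of a real matrix whose entries are in the same order as those of $A$.

Underlying rank is developed in Chapters 6 and 7 of Lienkaemper's dissertation [8], partly in joint work with Curto, Londono Alvarez and Santa Cruz. These chapters give lower bounds using Radon's theorem, oriented matroids and allowable sequences. Using [6], they also show that recognizing underlying rank two is $\exists\mathbb R$-complete.

That theorem separates rank two from rank three. It therefore excludes only approximation ratios below $3/2$, and we know of no larger gap in the literature. A data analyst might be content with a much rougher estimate, such as whether the rank is very low or as high as possible. We show that even this is intractable in the worst case.

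**Theorem 1.2.** *Given an instance of Subset Sum and an integer $n\ge3$, one can construct, in deterministic time polynomial in $n$ and the length of the instance, an $m\times n$ order matrix $A$ with $m\ge n$ such that*

- *$\operatorname{urank}(A)\le2$ if the instance is solvable, and*
- *$\operatorname{urank}(A)=n$ if it is not.*

In particular, recognizing underlying rank two is NP-hard even with three columns. The theorem determines exactly how far the gap in [8] can be widened.

**Corollary 1.3.** *Fix $n\ge3$ and $1\le r<r'\le n$. For order matrices with $n$ columns, distinguishing underlying rank at most $r$ from underlying rank at least $r'$ takes polynomial time if $r=1$ and is NP-hard if $r\ge2$. Their underlying rank can be approximated in polynomial time within a factor $n/2$, and within no smaller factor unless P = NP.*

**Corollary 1.4.** *For some absolute constant $c>0$, it is NP-hard to distinguish $m\times m$ order matrices of underlying rank at most two from those of underlying rank at least $m^c$.*

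The paper is organized as follows. Section 2 gives context and notation. Section 3 encodes Subset Sum as a linear system with a rank condition. Section 4 shows how strict inequalities can imitate ties. Section 5 constructs the matrix and treats solvable instances. Section 6 treats unsolvable instances and finishes the proofs. Section 7 lists open questions.

## 2 Mathematical context

### 2.1 Related problems and techniques

*Monotone rank* allows a different distortion in each column, and recognizing monotone rank two is also $\exists\mathbb R$-complete [8, 9]. For *sign rank*, hardness at rank three appears in [2], and an $O(m/\log m)$ approximation for $m\times m$ matrices appears in [1]. Guruswami, Ren and Tang [5] prove inapproximability for the minimum rank in a linear space of matrices over a finite field, under a rank-one promise.

Underlying rank presents two additional difficulties. The input cannot impose linear equations, since it contains only an order. It must also specify *every* comparison, although the reduction does not know a solution.

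Several of our tools have earlier sources.

- Encoding a binary vector in one number and linearizing products by McCormick's inequalities [11] follows Pardalos and Vavasis [12] and Matsui [10].
- Separating a small set by residues modulo primes is standard hashing [4].
- Shifting variables so that their order is known in advance goes back to Shor [14]. Our version uses additive shares, as in private circuits [7].
- The difference argument in Lemma 6.2 is the classical one for sums of ridge functions; see [3].

### 2.2 Notation and standard facts

Throughout, $d=n-1\ge2$, and columns are indexed by $j=0,\dots,d$. The Subset Sum instance asks for $x\in\{0,1\}^s$ with $\sum_l\beta_lx_l=\beta_0$. Its bit length is $L_0$. We use three facts.

**(F1)** If a rational system of linear inequalities of bit length $L$ is infeasible, then every point violates some inequality by more than $2^{-\mathrm{poly}(L)}$.

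**(F2)** If $G$ is an integer matrix of bit length $L$, then every vector $f$ is within $2^{\mathrm{poly}(L)}\|Gf\|_\infty$ of $\ker G$ in the maximum norm.

**(F3)** Let $x,y$ be nonzero rationals with numerators and denominators at most $h$ in absolute value. If $i\in\mathbb Z$ and $x\ne2^iy$, then $|x-2^iy|\ge(|x|+2^i|y|)/(3h^2)$.

The first two follow from Farkas' lemma and Cramer's rule [13, Chapters 3 and 10]. For the third, assume $i\ge0$ by symmetry and clear denominators. Then $|x|\le h^2$ and $|x-2^iy|\ge1$, so $|x|+2^i|y|\le(2h^2+1)|x-2^iy|$.

## 3 A linear system for Subset Sum

We first build a linear system that describes a distribution on binary strings, one bit at a time. A linear dependence among the columns of a certain matrix forces the distribution to have at most $d$ atoms at each step. For distributions this sparse, the description is exact.

**Proposition 3.1.** *Let $q_0,\dots,q_d$ be integer polynomials forming a basis of the polynomials of degree at most $d$. In time polynomial in $L_0$ and their bit length, we can compute positive integers $u,\Xi$ and a system $\Sigma$ of linear inequalities, with $u$ polynomially bounded. Some of its variables $\xi_v$ form the entries of a matrix $M$ with $n$ columns, and the following hold.*

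1. *Each inequality has the form $\sum_{v\in I}\pm\xi_v+\gamma\ge0$, where $\gamma\in\{0,\pm1\}$ and $I\neq\varnothing$ contains at most one entry of $M$.*
2. *We can compute a solution $\xi^\circ$ with $\|\xi^\circ\|_\infty\le\Xi$.*
3. *If the instance is solvable, there are an integer $0\le\tau<(16d)^{s+1}$ and a solution with $\|\xi\|_\infty\le\Xi$ in which every row of $M$ is a multiple of $(q_0(\tau),\dots,q_d(\tau))$.*
4. *Suppose some $\xi$ violates each inequality by at most $2^{-u}$, and its matrix $M$ is entrywise within $2^{-u}$ of a matrix of rank less than $n$. Then the instance is solvable.*

*Proof.* Put $\omega=16d$, $\omega_l=\omega^{s+1-l}$ and $\tau(x)=\sum_l\omega_lx_l$. A *prefix of length $i$* is a binary vector that vanishes after coordinate $i$. With $x_0=1$, define
$$\psi(x)=\big(\tau(x)^r x_l\big)_{0\le r\le2d,\ 0\le l\le s}.$$
By the binomial theorem, there is an integer linear map $D_i$ with $D_i\psi(x)=\psi(x+e_i)$. For a polynomial $f=\sum f_r\tau^r$, write $\langle f,z\rangle=\sum f_rz_{r,0}$.

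Let $\mathcal K$ be the cone given by
$$0\le z_{r,l}\le z_{r,0}\quad(l\ge1),\qquad z_{r+1,0}=\sum_{l\ge1}\omega_lz_{r,l}\quad(r<2d).$$
Each binary $x$ has $\psi(x)\in\mathcal K$. Moreover,

$$\text{if } z,z'\in\mathcal K \text{ and } z+z'=\mu\psi(x), \text{ then } z=\mu'\psi(x) \text{ for some } 0\le\mu'\le\mu. \tag{1}$$

Indeed, an inequality that is tight for the sum is tight for both summands. Hence $z_{r,l}=x_lz_{r,0}$, and then $z_{r+1,0}=\tau(x)z_{r,0}$.

*The system.* Put $\Delta_i=2\omega^{s-i}$, so that $\sum_{l>i}\omega_l\le\Delta_i$. Let $\mathcal P$ consist of the first $1+2d^2s(s+1)\lceil\log_2\omega\rceil$ primes. By inverting the coefficient matrix of the $q_j$, compute an integer $H$ of polynomial bit length such that, for all $\tau\in[0,\omega^{s+1}]$ and all $P=\sum\lambda_jq_j$,
$$|q_j(\tau)|\le H,\qquad \|\lambda\|_\infty\le H\max_k|P^{(k)}(\tau)|/k!. \tag{2}$$

We use a scalar variable $\epsilon$. For each $\rho=(i,p,a)$ with $0\le i\le s$, $p\in\mathcal P$ and $a\in\mathbb Z/p$, we use vectors $Z_\rho,Z'_\rho,Z''_\rho,Y^0_\rho,\dots,Y^d_\rho\in\mathcal K$ and a row $M_\rho$ of $M$. Write $\mu_\rho=\langle1,Z_\rho\rangle$. The constraints are as follows.

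- **(S1)** $Z_{0,p,0}=(1-\epsilon)\psi(0)$, and $Z_{0,p,a}=0$ for $a\ne0$.
- **(S2)** For $i\ge1$, we have $Z_{i-1,p,a}=Z'_{i,p,a}+Z''_{i,p,a}$ and $Z_{i,p,a}=Z'_{i,p,a}+D_iZ''_{i,p,a-\omega_i}$.
- **(S3)** $\sum_aZ_{i,p,a}$ does not depend on $p$.
- **(S4)** Each $z=Z_{s,p,a}$ satisfies $\sum_{l\ge1}\beta_lz_{0,l}=\beta_0z_{0,0}$.
- **(S5)** $Y_\rho^0=Z_\rho$ and $\Delta_i^kZ_\rho-Y^k_\rho\in\mathcal K$.
- **(S6)** $M_{\rho j}=\sum_k\langle q_j^{(k)}/k!,\,Y^k_\rho\rangle$ and $|M_{\rho j}|\le H\mu_\rho$.
- **(S7)** $M$ has $n$ further rows, which form $\epsilon$ times the identity matrix.

To obtain the form in (1) of the statement, introduce variables for the constant $1$, for copies, for repeated doublings and for partial sums. Then write each equation as two inequalities. Solutions extend uniquely to the new variables, and magnitudes and violations change by factors at most $2^{\mathrm{poly}}$. It therefore suffices to prove items 2–4 for the system above.

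*Items 2 and 3.* For $\xi^\circ$, take $\epsilon=1$ and all vectors zero.

Given a solution $x$ of the instance, let $x^i$ be its prefix of length $i$, and take $\epsilon=0$. For $a\equiv\tau(x^i)\pmod p$, set
$$Z_\rho=\psi(x^i),\qquad Y^k_\rho=(\tau(x)-\tau(x^i))^k\psi(x^i).$$
Set these vectors to zero for the other residues. In (S2), send everything to $Z'$ if $x_i=0$ and to $Z''$ if $x_i=1$. Taylor's formula gives $M_{\rho j}=\mu_\rho q_j(\tau(x))$.

*Item 4.* Let $\lambda^*$ be a kernel vector of the nearby matrix, with $\|\lambda^*\|_\infty=1$. Round it, with error at most $1/(2nH^2)$, to a rational $\lambda$ of polynomial bit length with $\|\lambda\|_\infty=1$. Add the constraints
$$\epsilon=0,\qquad |M_\rho\cdot\lambda|\le\mu_\rho/(2H). \tag{3}$$
By (S6) and (S7), $\xi$ violates these by at most $2^{\mathrm{poly}-u}$. For a sufficiently large polynomial $u$, (F1) gives an exact solution of the enlarged system. We work with this solution from now on.

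We claim that for each $i$ there are a probability distribution $\nu_i$ on at most $d$ prefixes of length $i$, and a set $\mathcal P_i$ omitting at most $2d^2i(s+1)\log_2\omega$ primes of $\mathcal P$, with the following property. For $p\in\mathcal P_i$, the atoms of $\nu_i$ have distinct values of $\tau$ modulo $p$, and
$$Z_{i,p,a}=\sum_{\tau(x)\equiv a}\nu_i(x)\psi(x). \tag{4}$$

The case $i=0$ is (S1). Assume the claim for $i-1$, and let $p\in\mathcal P_{i-1}$. By (1) and (S2), each atom divides its mass between its two extensions. Thus (4) holds for a distribution $\nu_i^p$ on the at most $2d$ extensions of the old atoms.

By (S3), the moments of $\tau$ up to degree $2d$ do not depend on $p$. Vandermonde's determinant then shows that $\nu_i=\nu_i^p$ does not depend on $p$. Discard the primes dividing $\tau(x)-\tau(x')$ for two distinct extensions $x,x'$. There are at most $2d^2(s+1)\log_2\omega$ of them.

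It remains to bound the number of atoms. Let $x$ be an atom, and put $\tau=\tau(x)$ and $P=\sum\lambda_jq_j$. Take $\rho=(i,p,\tau\bmod p)$ with $p\in\mathcal P_i$. By (1), (S5) and (S6),
$$M_\rho\cdot\lambda=\mu_\rho\sum_k\theta_k\frac{P^{(k)}(\tau)}{k!},\qquad\theta_0=1,\quad0\le\theta_k\le\Delta_i^k.$$

Suppose every complex root of $P$ is at distance at least $4d\Delta_i$ from $\tau$. Factoring $P$ gives $|P^{(k)}(\tau)|/k!\le(4\Delta_i)^{-k}|P(\tau)|$. Then $|P(\tau)|\ge1/H$ by (2), and $|M_\rho\cdot\lambda|\ge2\mu_\rho/(3H)$. This contradicts (3).

So $\tau$ is at distance less than $4d\Delta_i$ from a root of $P$. Distinct prefixes of length $i$ have values of $\tau$ at least $\omega_i=8d\Delta_i$ apart. Each root therefore accounts for at most one atom, which proves the claim.

Finally, $\mathcal P_s\ne\varnothing$. By (4) and (S4), every atom of $\nu_s$ solves the instance. ∎

## 4 Imitating ties with strict inequalities

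Put $R=(n+1)^3$ and $T_0=200n^7$. For $T\in[T_0,T_0+1]$, define
$$\kappa_j=\frac{T_0}{j+T},\qquad\mathcal R_T=\operatorname{span}\{(\kappa_j)_j,\ (j\kappa_j)_j\}.$$
Our rank-two realizations will have their rows in $\mathcal R_T$, and $T$ will encode the solution. This space contains the constant rows, because $(j+T)\kappa_j=T_0$. The $\kappa_j$ decrease strictly with $j$, and
$$0\le1-\kappa_j\le\frac{1}{12nR}. \tag{5}$$

The *weak order* of a matrix records all its comparisons, including ties. The next lemma shows that a single column dependence suffices to enforce ties with exponential precision.

**Lemma 4.1.** *Given a rational matrix $C$ with $n$ columns and an integer $k\ge1$, we can construct an order matrix $A$ by adding rows and breaking ties, in time polynomial in $k$ and the size of $C$, so that the following hold.*

1. *If a matrix with all rows in one space $\mathcal R_T$ has the weak order of $C$, then $\operatorname{urank}(A)\le2$.*
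2. *Let $B$ have the order of $A$ and rank less than $n$. Then $B$ preserves the strict inequalities of $C$. For positions with $C_{e_1}<C_e=C_{e'}<C_{e_2}$, we have*
$$|B_e-B_{e'}|\le2^{-k}(B_{e_2}-B_{e_1}).$$

*Proof.* For each value $v$ occurring in $C$, each level $1\le l\le k$, each $0\le b\le d$ and each sign, add the row
$$\Big(v+\eta\,(4n)^{-l}\big(3(j-b)\pm1\big)\kappa_j\Big)_j .$$
By (5), the coefficients of $\eta$ at level $l+1$ are smaller in absolute value than all those at level $l$. Within one level they are ordered by the integer $3(j-b)\pm1$, and equal integers are compared using the monotonicity of $\kappa_j$. Hence their weak order does not depend on $T$.

Let $A$ record the order for small $\eta>0$, with remaining ties broken first by row and then by column. For item 1, this last step is achieved by adding a small positive multiple of $(2i-\kappa_j)_j\in\mathcal R_T$ to row $i$.

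For item 2, choose $\lambda$ with $B\lambda=0$ and $|\lambda_b|=\|\lambda\|_\infty=1$. Fix $v=C_e$. Let $\delta_l$ be the diameter of the set of entries of $B$ that either have value $v$ in $C$ or lie in a row added for $v$ at a level at least $l$.

The two rows added for $(v,l,b)$ bound an interval in each column $j$, say of length $g_j$. These intervals are disjoint, so $\sum_jg_j\le\delta_l$. The interval in column $b$ contains all entries counted by $\delta_{l+1}$, so $g_b\ge\delta_{l+1}$. Since $\sum_j\lambda_jg_j=0$, we also have $g_b\le\sum_{j\ne b}g_j$.

Thus $\delta_{l+1}\le\delta_l/2$, and $\delta_{k+1}\le2^{-k}\delta_1\le2^{-k}(B_{e_2}-B_{e_1})$. ∎

## 5 Constructing the order without knowing a solution

We now build a matrix that carries out the additions in $\Sigma$. Each variable is split into three large shares. Comparisons between entries will reveal that the inequalities of $\Sigma$ hold, but not which solution was used.

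Let $\ell=c_0(L_0+n)$, $\Lambda=2^\ell$ and $N=L_0+n+\ell$. The exponents in all bounds $N^{O(1)}$ below are absolute and independent of $c_0$. We fix the constant $c_0$ so large that $\Lambda$ exceeds each of the finitely many powers of $N$ that we need.

Apply Proposition 3.1 with
$$q_j(\tau)=\prod_{j'\ne j}\big(X(T_0+j')+\tau\big),\qquad X=\Lambda(16d)^{s+1}.$$
These polynomials form a basis by Lagrange interpolation. The vector $(q_j(\tau))_j$ is a multiple of $(\kappa_j)_j$ at $T=T_0+\tau/X$.

Call $(\xi,T)$ *admissible* if $\xi$ solves $\Sigma$, $\|\xi\|_\infty\le\Xi$ and $T\in[T_0,T_0+1/\Lambda]$. The pair $(\xi^\circ,T_0)$ is admissible. If the instance is solvable, there is an admissible pair in which every row of $M$ is a multiple of $(\kappa_j)_j$.

### 5.1 Shares, wires and forms

Let $U=2^{u+1}$, and let $S$ be the least power of two with $S\ge\Lambda U\Xi$. We use integers called *keys*, to be chosen below. There is a pair $(\alpha,\alpha')$ for each row of $M$, a pair for each variable outside $M$, and one key $\alpha''$ for each inequality.

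If the variable $v$ is an entry in column $j$ of $M$, it uses the keys of its row, and we put $\kappa_v=\kappa_j$. Otherwise it uses its own keys, and $\kappa_v=1$. Its *shares* are
$$e_{v,1}=S\alpha\kappa_v,\qquad e_{v,2}=S\alpha'\kappa_v,\qquad e_{v,3}=U\xi_v-S(\alpha+\alpha')\kappa_v.$$

For an inequality $\sum_{v\in I}\pm\xi_v+\gamma\ge0$, list *terms* $g_1,g_2,\dots$ in the following order, using the signs in the inequality:

1. the first shares $\pm e_{v,1}$, for $v\in I$;
2. the constant $1$, followed by $\gamma U$ if $\gamma\ne0$;
3. the second shares $\pm e_{v,2}$;
4. the third shares $\pm e_{v,3}$.

Define partial sums $r_0=S\alpha''$ and $r_l=r_{l-1}+g_l$. The last one satisfies
$$r_{\rm end}-r_0=U\Big(\sum\pm\xi_v+\gamma\Big)+1\ge1. \tag{6}$$

A *wire* is a share, a term or a partial sum. Put $K=2d^2$ and
$$\mathcal T=\{a/q:\ a,q\in\mathbb Z,\ |a|\le3dK,\ 1\le q\le d\}.$$
A *form* is an expression $tw$, with $w$ a wire, or $tr_{l-1}+t'g_l$, where $t,t'\in\mathcal T$.

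The *leading part* $\phi^0$ of a form $\phi$ is its coefficient of $S$ at $T=T_0$, viewed as a linear function of the keys. If $\phi^0$ is identically zero, then $\phi$ is an element of $\mathcal T$ times a power of two. We call such a form *constant*.

Consider the affine functions $\phi^0-2^i\chi^0$ and $\phi^0-2^it$, where $\phi,\chi$ are nonconstant forms, $t\in\mathcal T$ and $|i|\le\ell$. There are $N^{O(1)}$ of them. Choose the keys to be positive integers of size $N^{O(1)}$ at which none of these functions vanishes, apart from those that vanish identically. This can be done one key at a time, since each function excludes at most one value of the last key it involves.

The numbers $\phi^0$ are now nonzero rationals with numerators and denominators $N^{O(1)}$. Consequently the same nonvanishing holds for $|i|>\ell$.

**Lemma 5.1.** *For all forms $\phi,\chi$ and all $i\in\mathbb Z$, the sign of $\phi-2^i\chi$ is the same at every admissible pair.*

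*Proof.* At an admissible pair, a nonconstant form equals $S\phi^0(1+\theta)$ with $|\theta|\le N^{O(1)}/\Lambda$. By (F3) and the choice of keys, this decides the sign unless both forms are nonconstant and $\phi^0=2^i\chi^0$ identically. In that situation there are two cases.

*Case 1: neither form involves a key $\alpha''$.* Then $\phi=te_{v,r}$ and $\chi=\tilde te_{\tilde v,\tilde r}$ for some nonzero $t,\tilde t\in\mathcal T$. The two variables must use the same keys, and $r=\tilde r$.

If $v\ne\tilde v$, they lie in distinct columns $j,\tilde j$ of one row of $M$. Then $2^i\tilde t/t=(\tilde j+T_0)/(j+T_0)$, so $0<|t-2^i\tilde t|\le|t|d/T_0$. This contradicts (F3) with $h=6d^3$. Hence $v=\tilde v$ and $\phi=2^i\chi$.

*Case 2: both forms involve the key $\alpha''$ of one inequality.* Its coefficients must agree, so
$$\phi=tr_{l-1}+t'g_l,\qquad2^i\chi=tr_{\tilde l-1}+t''g_{\tilde l}$$
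with $t\ne0$. By symmetry assume $l\le\tilde l$. Then $2^i\chi-\phi$ is a combination of terms, with coefficient $0$ outside positions $l,\dots,\tilde l$ and coefficient $t$ strictly between $l$ and $\tilde l$.

The variables in an inequality use distinct keys. Since the leading part vanishes, the three shares of each variable have a common coefficient. If all these coefficients are zero, the difference is a constant.

Otherwise $l$ lies among the first shares and $\tilde l$ among the third. The constants and all second shares then have coefficient $t$, so every term does. The difference is $t(r_{\rm end}-r_0)$, whose sign is fixed by (6). ∎

### 5.2 The core matrix

Every coefficient of a polynomial of degree less than $2d$ is a fixed linear combination of its values at $1,\dots,2d$. Let $\Gamma_0=2^{d^{O(1)}}$ bound the sum of the absolute values of the weights, and put $\Gamma=100n^5\Gamma_0$.

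Choose an integer $\sigma=N^{O(1)}$ so that $2^\sigma\ge4\Gamma^2$ and $2^\sigma\ge\Lambda|\phi|$ for every form at every admissible pair. Put
$$\Omega=2^{3\sigma},\qquad W=8dK\Omega.$$
The *base points* are the multiples $c$ of $\Omega$ with $|c|\le(3nR+3)W$.

A *line* $(o,h)$ is an arithmetic progression with origin $o$ and step $h$. At each base point $c$ we take the following lines:

- $(c,2^iw)$, for each wire $w$ and $0\le i\le2\sigma$;
- $(c,2^i)$, for $0\le i\le3\sigma$;
- $(c+tr_{l-1},\,g_l)$ and $(c+tg_l,\,r_{l-1})$, for each term $g_l$ and each integer $|t|\le K$.

The *core matrix* $C(\xi,T)$ has three kinds of rows. Some contain *offsets* $y\in[0,1]$, which we choose below.

**Data rows.** For each base point $c$, row $\rho$ of $M$, index $r\in\{1,2,3\}$ and integer $1\le t\le2d$, take
$$\big(c+t\,e_{M_{\rho j},r}\big)_j .$$

**Window rows.** For each sign and each pair of integers $1\le a,a'\le R$, take the following row, with its own offset:
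$$\big(\pm3W(aj+a')\kappa_j+y\Omega\big)_j .$$

**Grid rows.** For each line $(o,h)$, each $1\le q\le d$ and each column $b$, take the following group of rows, with one offset for the group:
$$\Big(o+\frac hq(aj+a')\frac{\kappa_j}{\kappa_b}+y\Omega(j-b)\kappa_j\Big)_j,\qquad 0\le a\le d,\quad|a'|\le2dK.$$

Entries of data rows, and entries in column $b$ of a grid group, are *main entries*. All others are *side entries*. Each main entry equals $c+2^i\phi$ for a base point $c$ and a form $\phi$, with $i\le2\sigma$ unless $\phi$ is constant.

Call a pair of positions *loose* if at least one is a side entry, and they lie neither in a common window row nor in a common column of one grid group. Let $J=N^{O(1)}$ be the number of loose pairs.

At $(\xi^\circ,T_0)$, the difference of a loose pair is a nonconstant affine function of the offsets. By (5), its nonzero linear coefficients have absolute value at least $\Omega/2$. Choose the offsets one at a time from $\{0,1/J,\dots,1\}$ so that every such difference has absolute value at least $\Omega/(4J)$. This is possible because each pair excludes at most one value of the last offset on which its difference depends.

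**Proposition 5.2.** *The weak order of $C(\xi,T)$ is the same at every admissible pair.*

*Proof.* Passing from $(\xi^\circ,T_0)$ to another admissible pair moves each entry by at most $\Omega N^{O(1)}/\Lambda$. Hence loose pairs keep their order. Within a window row, or within one column of a grid group, the order is determined by the indices $aj+a'$ and a fixed sign. For a grid group this is the sign of $h$, which is fixed by Lemma 5.1.

It remains to compare main entries $c+2^i\phi$ and $c'+2^{i'}\chi$. If $c=c'$, apply Lemma 5.1. If both forms are constant, nothing varies.

Suppose $c\ne c'$ and $\phi$ is nonconstant, so that $|2^i\phi|\le\Omega/\Lambda$. If $\chi$ is also nonconstant, then $c-c'$ decides the comparison. If $\chi$ is constant, then by (F3) the fixed number $c'-c+2^{i'}\chi$ is either zero or at least $\Omega/N^{O(1)}$ in absolute value. In the first case the sign of $\phi$ decides, and in the second case that number does. ∎

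We define $A$ by applying Lemma 4.1 to $C(\xi^\circ,T_0)$, with a value $k=N^{O(1)}$ specified in Lemma 6.2. The whole construction takes polynomial time.

**Corollary 5.3.** *If the instance is solvable, then $\operatorname{urank}(A)\le2$.*

*Proof.* Take an admissible pair in which every row of $M$ is a multiple of $(\kappa_j)_j$. Its data rows lie in $\mathcal R_T$, as the window and grid rows always do. Now apply Proposition 5.2 and Lemma 4.1. ∎

## 6 Recovering a solution from one column dependence

In this section, all wires and lines take their values at $(\xi^\circ,T_0)$, and $C=C(\xi^\circ,T_0)$. Suppose $B$ has the order of $A$, and that $B\lambda=0$ with $|\lambda_b|=\|\lambda\|_\infty=1$.

For each value $v$ in $C$, choose one position with that value, and let $F(v)$ be the entry of $B$ there. The function $F$ is strictly increasing. We will find a window on which $F$ is nearly polynomial along lines. Its derivatives there will give an approximate solution of $\Sigma$.

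### 6.1 Finding a window

Write $\mu_i=F((i+1)W)-F(iW)$.

**Lemma 6.1.** *There is an integer $i$ with $|i|\le3nR+1$ such that $\mu_{i-1}\le n\mu_i$ and $\mu_{i+1}\le n\mu_i$.*

*Proof.* Suppose not. Then, moving away from $i=0$ in one of the two directions, $\mu_i$ grows by a factor greater than $n$ at every step. With the corresponding sign, put $G(i)=|F(\pm iW)-F(0)|$. Then $G(i+1)>nG(i)$ for $1\le i\le3nR$.

Consider the $R^2$ window rows with this sign. In such a row, let $s_j=aj+a'$, and let $g_j$ be the distance from the entry of $B$ in column $j$ to $F(0)$. By (5), the entry of $C$ is at distance less than $W$ from $\pm3Ws_j$. Hence
$$G(3s_j-1)<g_j<G(3s_j+1).$$
Thus raising the index $s_j$ by $t\ge1$ multiplies $g_j$ by more than $n^t$.

The relation $B\lambda=0$ gives $\sum_j\lambda_jg_j+\gamma=0$, with the same constant $\gamma$ in all these rows. Among these $n+1$ summands, the two largest in absolute value are nonzero and within a factor $n$ of each other. Classify the rows by this pair of summands.

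For a pair of columns $j,j'$, the ratio $g_j/g_{j'}$ varies by a factor at most $n^2$ within the class. So $s_j$ cannot increase while $s_{j'}$ decreases. The pairs $(s_j,s_{j'})$, which determine the rows, therefore form a chain in $\{1,\dots,nR\}^2$. The class has at most $2nR$ rows.

For a column $j$ paired with $\gamma$, the value $g_j$ varies by a factor at most $n^2$. So $s_j$ takes at most two values, and the class has at most $2R$ rows.

Altogether $R^2\le\binom{n+1}{2}2nR$, which is false for $R=(n+1)^3$. ∎

Fix such an $i$, and scale $B$ so that $F((i+2)W)-F((i-1)W)=1$. Then $\mu_i\ge1/(2n+1)$. So some base point $c_*\in[iW,(i+1)W)$ satisfies
$$F(c_*+\Omega)-F(c_*)\ge\frac1{48n^4}. \tag{7}$$

Call the base points $c_*+t\Omega$, for $0\le t\le2d$, *active*. We use the same word for their lines, grid rows and data rows. Each entry of an active row is within $(6dK+d+1)\Omega$ of its base point. It therefore lies strictly between $(i-1)W$ and $(i+2)W$. By Lemma 4.1,
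$$|B_e-F(C_e)|\le2^{-k}\qquad\text{at every position } e \text{ of an active row.} \tag{8}$$

### 6.2 The distortion is nearly polynomial

**Lemma 6.2.** *For a sufficiently large $k=N^{O(1)}$, independent of $B$, there is a function $\tilde F$ on the values $o+th$, where $(o,h)$ is an active line and $t$ is an integer with $|t|\le K$, such that:*

1. *$|\tilde F-F|+2^{-k}\le2^{-5\sigma}$;*
2. *on each active line, $t\mapsto\tilde F(o+th)$ is a polynomial of degree less than $2d$.*

*Proof.* Fix an active line and $1\le q\le d$. Put $f_q(t)=F(o+th/q)$, and let $E$ be the shift $t\mapsto t+1$. We use the grid group for this line, this $q$ and the column $b$.

For an integer $|t|\le dK$ and each $I\subseteq\{0,\dots,d\}\setminus\{b\}$, take the row with
$$a=|I|,\qquad a'=t-\sum_{j\in I}j.$$
Add the equations $B\lambda=0$ for these rows, with signs $(-1)^{|I|}$. In a column $j\ne b$, inserting $j$ into $I$ leaves the index $aj+a'$ unchanged. That column therefore cancels, up to the errors in (8). Column $b$ leaves
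$$\Big|\prod_{j\ne b}(1-E^{b-j})\,f_q(t)\Big|\le2^dn\,2^{-k}.$$

Up to a signed power of $E$, this operator is a product of $d$ of the $2d$ factors of
$$\Phi(E)=\prod_{l=1}^d(E^l-1)^2,\qquad\deg\Phi=D=d(d+1)\le K.$$
Hence $|\Phi(E)f_q(t)|\le4^dn\,2^{-k}$ whenever $[t,t+D]\subseteq[-dK,dK]$.

Taken over all active lines and all $q$, the equations $\Phi(E)f_q(t)=0$ form an integer linear system in the values of $F$. Its bit length is $N^{O(1)}$ and does not depend on $k$. By (F2), it has an exact solution $\tilde F$ within $2^{N^{O(1)}-k}$ of $F$. We choose $k$ so that item 1 holds.

Now define $f_q$ using $\tilde F$. On $|t|\le dK$ we have
$$f_q(t)=\sum_\zeta P_{q,\zeta}(t)\zeta^t,$$
where $\zeta$ ranges over the roots of unity of order at most $d$. The degree of $P_{q,\zeta}$ is less than the multiplicity of $\zeta$ in $\Phi$, which is at most $2d$.

The exponential polynomials $f_1(t)$ and $f_q(qt)$ each satisfy a linear recurrence of order at most $D$. They agree at $2K+1>2D$ consecutive integers, so they are identical. Thus every $\zeta$ occurring in $f_1$ is, for every $q\le d$, the $q$-th power of a root of unity of order at most $d$.

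Given a prime $p\le d$, take $q$ to be the largest power of $p$ not exceeding $d$. This shows that the order of $\zeta$ is prime to $p$. Hence $\zeta=1$, which proves item 2. ∎

### 6.3 Differentiating the distortion

**Proposition 6.3.** *If $\operatorname{urank}(A)<n$, then the instance is solvable.*

*Proof.* Let $p$ be the polynomial on the line $(c_*,\Omega)$. By (7) and Lemma 6.2, $p(1)-p(0)\ge1/(50n^4)$. Interpolating $p'$ gives some $t_0\in\{1,\dots,2d\}$ with $|p'(t_0)|\ge1/\Gamma$.

Put $c=c_*+t_0\Omega$. The polynomial on the line $(c,\Omega)$ is $p(t_0+\cdot)$, because the two lines share at least $2d$ points.

For the same reason, the polynomials on the successive lines $(c,2^iw)$ are rescalings of a single polynomial $p_w$. That is,
$$p_w(2^it)=\tilde F(c+2^itw)\qquad(|t|\le K,\ 0\le i\le2\sigma),$$
and for $w=1$ this holds up to $i=3\sigma$. Define $L(w)=p_w'(0)$ for each wire $w$, and put $L(0)=0$. Then
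$$L(-w)=-L(w),\qquad L(U)=U\,L(1),\qquad|L(1)|\ge2^{-3\sigma}/\Gamma .$$

*The map $L$ respects the additions.* The function $\tilde F(c+tr_{l-1}+t'g_l)$, on the grid $|t|,|t'|\le K$, is a polynomial of degree less than $2d$ in each variable separately. It is therefore a polynomial in $(t,t')$. Its restriction to $t=t'$ has degree less than $4d$ and agrees with $p_{r_l}$ at $2K+1$ points, so the two are equal. Differentiating gives
$$L(r_l)=L(r_{l-1})+L(g_l). \tag{9}$$

*The map $L$ nearly respects order.* We have $|p_w(2^{2\sigma}t)-p_w(0)|\le2$ for $t=1,\dots,2d$. So for $l\ge1$, the coefficient of $t^l$ in $p_w$ is at most $2\Gamma_02^{-2\sigma l}$ in absolute value. Summing over $l\ge2$ gives
$$|\tilde F(c+w)-\tilde F(c)-L(w)|\le\Gamma2^{-4\sigma}.$$

Since $F$ is increasing, $w<w'$ implies $L(w')-L(w)\ge-3\Gamma2^{-4\sigma}$. By the choice of $\sigma$, we have $3\Gamma2^{-4\sigma}<|L(1)|$. Taking $w=0$ and $w'=1$ shows that $L(1)>0$. By (6), every inequality of $\Sigma$ then has
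$$L(r_{\rm end})-L(r_0)\ge-L(1). \tag{10}$$

*The approximate solution.* Define
$$\xi_v=\frac{L(e_{v,1})+L(e_{v,2})+L(e_{v,3})}{U\,L(1)}.$$
By (9), the left side of (10) equals $L(1)\big(U(\sum\pm\xi_v+\gamma)+1\big)$. Hence $\xi$ violates each inequality by at most $2/U=2^{-u}$.

Finally, $L(e)$ is a linear combination of $\tilde F(c+e),\dots,\tilde F(c+2de)$, with weights independent of $e$. In the formula for each entry of $M$, replace these values by the entries of $B$ in the data rows at $c$. Every row of the resulting matrix is a linear combination of rows of $B$, so its rank is less than $n$.

By (8) and Lemma 6.2, this replacement changes each entry by at most
$$\frac{3\Gamma\,2^{-5\sigma}}{U\,2^{-3\sigma}/\Gamma}\le2^{-u}.$$
Item 4 of Proposition 3.1 shows that the instance is solvable. ∎

### 6.4 Proofs of the main results

*Proof of Theorem 1.2.* The matrix $A$ has at least $R^2\ge n$ rows. Combine Corollary 5.3 with Proposition 6.3. ∎

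*Proof of Corollary 1.3.* The hardness statements follow from Theorem 1.2.

To test for rank one, we take logarithms, as in [8, Chapter 7]. We may assume there are at least two rows. A matrix $(v_iw_j)$ with distinct entries then has no zero entry, and its negative entries form an initial segment of the order.

For each of the $mn+1$ initial segments, check whether the resulting sign pattern is an outer product. If it is, the comparisons between entries of equal sign are strict linear inequalities in $\log|v_i|$ and $\log|w_j|$. Linear programming decides whether they can be met. Returning $1$ when this test succeeds, and $n$ otherwise, achieves the ratio $n/2$. ∎

*Proof of Corollary 1.4.* Apply Theorem 1.2 with $n=L_0+3$, so that $m\le n^{O(1)}$. Let $A_0,A_1$ be the first two columns of $A$. Append the columns $A_0+i\eta(A_1-A_0)$, for $1\le i\le m-n$ and small $\eta>0$, and take the order matrix of the result.

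Applying the same operation to any realization of $A$ gives this same order without raising the rank. Since the order of $A$ is preserved on the original columns, the square matrix has the same underlying rank as $A$. ∎

## 7 Conclusion and Open Questions

We have shown that for every $n\ge3$, unless P = NP, any polynomial-time lower bound for underlying rank returns at most two on some $n$-column order matrix of underlying rank $n$. This is a worst-case statement. It says nothing against statistical estimates, such as the minimal nodes of [8], on random data.

The theorem relies on comparisons between columns. An order matrix has monotone rank less than $n$ exactly when some $B$ with the same column orders satisfies $B\lambda=0$ for a nonzero $\lambda$. Rescaling the columns lets us take $\lambda\in\{0,\pm1\}^n$, so $3^n$ linear programs decide the question. For fixed $n$, the analogue of Theorem 1.2 for monotone rank is therefore false unless P = NP.

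**Question 7.1.** When the number of columns grows, how large a gap is NP-hard for monotone rank?

Our matrices are very tall, and we have not tried to optimize the exponent in Corollary 1.4.

**Question 7.2.** For $m\times m$ order matrices, is it NP-hard to distinguish underlying rank two from underlying rank $\Omega(m)$?

Finally, exact recognition is $\exists\mathbb R$-complete, whereas we prove only NP-hardness of the gap.

**Question 7.3.** Is it $\exists\mathbb R$-hard to distinguish underlying rank two from underlying rank at least four?
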